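# Tilted Parameterized Convex Minorants: The Exact Number of Convex Optimizations in Amortized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized convex minorant (PCM) reproduces the minimum value of a non-convex objective function, but its minimizer may be far from optimal when several global minimizers compete. In this study, a single PCM is minimized under several linear tilts that do not depend on the parameter. The number of tilts needed to recover a nearly global minimizer at every parameter is determined exactly. For an objective that is Lipschitz in $n$ parameters, has $m$ optimization variables, and has at most $r$ global minimizers at each parameter, $\min\{n,m(r-1)\}+1$ tilts are sufficient, and in the worst case they are necessary. For merely continuous objectives, the number is $m(r-1)+1$. The guarantee tolerates errors in both the PCM and the convex solver, and it yields a universal approximation theorem that needs no continuous selection of minimizers. The lower bound is proved with mixed volumes. It also improves, by a factor approaching two, a bound of Grigoriev and Podolskii on testing sets for sparse tropical polynomials.

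## I. Introduction

Amortized optimization learns from a family of optimization problems in advance, so that a new instance can be solved quickly [1]. Kim and Kim proposed to learn the objective function as the sum of a parameterized convex minorant (PCM) and a nonnegative gap function [2]. The resulting approximator is minimized by one convex optimization. Its universal approximation theorem assumes that the minimizer set admits continuous approximate selections [2, Assumption 1].

This assumption can fail as soon as two separated minimizers exchange their roles. The greatest convex minorant still has the correct minimum value. However, it is flat between the competing minimizers, and a convex solver may return a point at which the objective is large.

Existing remedies learn several models, such as a mixture of experts [3], several initial solutions [4], or a minimum of several convex surrogates [5]. The number of models is then a design choice. A convex minorant offers another remedy, because taking the greatest convex minorant commutes with adding a linear function. One PCM therefore serves for all linearly tilted objectives, and a tilt can break a tie. Lexicographic perturbation [6] and the isolation lemma [7] break ties in this way for a given instance. In amortized optimization, however, the parameter varies continuously, and a tilt that breaks a tie at one parameter creates a tie at another. This leads to the following question.

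> *How many fixed tilts of one PCM are needed so that, at every parameter, one of them returns a nearly global minimizer?*

The closest earlier result known to the author is algebraic. Grigoriev and Podolskii studied sets of rational points that do not lie in the tie set of any tropical polynomial with $r$ monomials in $m$ variables [8]. They found the least size to be $2r-1$ for $m=2$. For general $m$, their lower and upper bounds are about $mr/2$ and $mr$. Their problem has no tolerance and no parameter. A related topological problem is to order $r$ points of $\mathbb R^m$ by continuous local rules. There, the number of rules falls below the dimension count whenever $m\ge2$ and $r$ is not a prime power [9].

In this study, the question is answered for all $n$, $m$, and $r$: the number is $\min\{n,m(r-1)\}+1$, with no arithmetic exceptions. Sufficiency is shown with explicit tilts on the moment curve and with random tilts. Necessity is the harder part, because the tilts may be nearly degenerate at many scales, while the minimizers that tie must stay a fixed distance apart. It is obtained by comparing a mixed volume with the determinants in Cramer's rule.

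Section II gives the definitions and formulates the problem. Section III presents the main results, Section IV gives applications, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Parametric optimization

Let $X\subset\mathbb R^n$ be compact, let $U\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $f:X\times U\to\mathbb R$ be continuous. Norms of vectors are Euclidean, and $U$ is rescaled so that $\operatorname{diam}U\le1$. Let
$$f^\star(x):=\min_{u\in U}f(x,u),\qquad U^\star(x):=\operatorname*{arg\,min}_{u\in U}f(x,u).$$

A *$\tau$-minimizer* of a function $g$ is a point $u$ with $g(u)\le\inf g+\tau$. A point is *$\epsilon$-optimal at $x$* if it is an $\epsilon$-minimizer of $f(x,\cdot)$. The *multiplicity* of $f$ is $\sup_x|U^\star(x)|$. It counts global minimizers only, so local minimizers are unrestricted. The objective is *Lipschitz in the parameter* if $|f(x,u)-f(x',u)|\le L\|x-x'\|$ for some $L>0$ and all $x,x',u$.

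### B. Convex analysis

The greatest convex minorant of $f(x,\cdot)$ is denoted by $\operatorname{pconv}f(x,\cdot)$. If $M$ is the minimum of $f(x,\cdot)+\langle a,\cdot\rangle$, then $M-\langle a,\cdot\rangle$ is a convex minorant of $f(x,\cdot)$. Hence
$$\operatorname{conv}\operatorname*{arg\,min}_{u\in U}\big(f(x,u)+\langle a,u\rangle\big)\subset\operatorname*{arg\,min}_{u\in U}\big(\operatorname{pconv}f(x,u)+\langle a,u\rangle\big).\tag{1}$$

On a general convex body, the greatest convex minorant of a continuous function can be discontinuous [10]. For this reason, the following function is also used:
$$\underline f(x,u):=\max_{\|a\|\le1}\Big\{\min_{v\in U}\big(f(x,v)+\langle a,v\rangle\big)-\langle a,u\rangle\Big\}.$$
It is the upper envelope of the affine minorants whose slopes have norm at most one. It is continuous, convex in $u$, and satisfies $\underline f\le\operatorname{pconv}f\le f$.

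**Definition 1.** A function $P:X\times U\to\mathbb R$ is *$\xi$-accurate* if $\underline f-\xi\le P\le f+\xi$.

Every function uniformly within $\xi$ of $\operatorname{pconv}f$ or of $\underline f$ is $\xi$-accurate.

### C. Problem formulation

Given a PCM $P$ and tilts $a_1,\dots,a_k\in\mathbb R^m$, candidates are obtained from the convex optimizations
$$\min_{u\in U}\ P(x,u)+\langle a_i,u\rangle,\qquad i=1,\dots,k.\tag{2}$$
The guarantee should hold for every sufficiently accurate PCM and for every answer that the solver may return.

**Definition 2.** The list $a_1,\dots,a_k$ is *$\epsilon$-isolating* if there exists $\xi>0$ with the following property. For each $x\in X$, there is an index $i$ such that every $\xi$-minimizer of the $i$th problem in (2) is $\epsilon$-optimal at $x$, for every $\xi$-accurate $P$. The *tilt number* $k(f)$ is the least $k$ such that an $\epsilon$-isolating list of length $k$ exists for every $\epsilon>0$.

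The tilts may depend on $f$ and $\epsilon$, but not on $x$.

## III. Main results

**Theorem 1 (Number of tilts).** *Let $n,m,r\ge1$ and $X=[0,1]^n$. Among objectives that are Lipschitz in the parameter and have multiplicity at most $r$,*
$$\max_f k(f)=\min\{n,\ m(r-1)\}+1.$$
*Among continuous objectives of multiplicity at most $r$, the maximum is $m(r-1)+1$ for every $n$.*

*Proof.* The upper bounds follow from Theorem 3(a) and (c), and the lower bounds from Theorem 5. ∎

### A. Sufficiency

Given $\epsilon>0$, fix $\eta\in(0,1]$ such that
$$\|u-v\|\le\eta\ \Longrightarrow\ |f(x,u)-f(x,v)|\le\epsilon/2\quad\text{for all }x\in X.\tag{3}$$
The following lemma reduces the problem to a property of the tilted objective.

**Lemma 2.** *Let $\|a_i\|\le\min(\epsilon,1)/2$ for all $i$, and let $0<\tau\le1/2$. Suppose that for each $x$ there is an $i$ such that the $\tau$-minimizers of $f(x,\cdot)+\langle a_i,\cdot\rangle$ form a set of diameter at most $\eta/2$. Then the list is $\epsilon$-isolating, with $\xi=\tau\eta/6$.*

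*Proof.* Fix $x$ and such an $i$. Let $g:=f(x,\cdot)+\langle a_i,\cdot\rangle$ attain its minimum $M$ at $v$. Comparison with a point of $U^\star(x)$ gives $f(x,v)\le f^\star(x)+\epsilon/2$.

For every unit vector $d$ and every $u\in U$,
$$g(u)\ge M+\tau\big(\langle d,u-v\rangle-\eta/2\big).$$
Indeed, the bracket is nonpositive at the $\tau$-minimizers and is at most one elsewhere. Subtracting $\langle a_i,u\rangle$ gives an affine minorant of $f(x,\cdot)$ whose slope has norm at most one. Therefore,
$$\underline f(x,u)+\langle a_i,u\rangle\ge M+\tau\big(\|u-v\|-\eta/2\big).$$

Let $u$ be a $\xi$-minimizer in (2) for a $\xi$-accurate $P$. Then the left side is at most $P(x,v)+\langle a_i,v\rangle+2\xi\le M+3\xi$. Thus $\|u-v\|\le\eta$, and (3) completes the proof. ∎

**Theorem 3 (Isolating lists).** *Let $\epsilon>0$, and let $X$ be any compact set.*

*(a) Suppose that $f$ has multiplicity at most $r$. Let $k=m(r-1)+1$, $w_1=\eta/(16\sqrt m)$, and $w_{i+1}=w_i^{m+1}/(4r)$. For all sufficiently small $\kappa>0$, the list*
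$$a_i=\kappa\,(w_i,w_i^2,\dots,w_i^m),\qquad i=1,\dots,k,$$
*is $\epsilon$-isolating.*

*(b) Suppose that $f$ has multiplicity at most $r$, where $r\ge2$. Almost every list of $(m+1)(r-1)$ vectors is $\epsilon$-isolating after multiplication by any sufficiently small $\kappa>0$. The exceptional lists do not depend on $f$ or $\epsilon$.*

*(c) Suppose that $f$ is Lipschitz in the parameter, with arbitrary multiplicity. Almost every list of $n+1$ vectors of norm at most $\min(\epsilon,1)/2$ is $\epsilon$-isolating.*

*Proof.* See Appendix A. ∎

### B. Necessity

For $r\ge2$, fix a set $E\subset\mathbb R^m$ of $(m-1)(r-1)+1$ unit vectors, any $m$ of which are linearly independent. For each $e\in E$, fix an orthonormal basis whose last vector is $e$. In this basis, a pair $(c,u)\in\mathbb R\times\mathbb R^m$ has $m+1$ entries, of which the last is $\langle e,u\rangle$. The other $m$ entries, including $c$, are called *free*.

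The next lemma produces simultaneous ties between well-separated points. Its constant does not depend on the position of the tilts.

**Lemma 4 (Simultaneous ties).** *Let $r\ge2$ and $1\le N\le m(r-1)$. There is a constant $C=C(m,r)\ge r$ with the following property. For any $a_1,\dots,a_N$ in the unit ball, there exist $e\in E$ and pairs $(c_j,u_j)$, $0\le j<r$, with $(c_0,u_0)=0$, such that*

1. *$\langle e,u_j\rangle=j$ for all $j$;*
2. *all entries have absolute value at most $C$, and at most $N$ free entries in total are nonzero;*
3. *for each $i$, the minimum of $c_j+\langle a_i,u_j\rangle$ over $j$ is attained at least twice.*

*Proof.* See Appendix B. ∎

**Theorem 5 (Failure of shorter lists).** *Let $X=[0,1]^n$ and $N=\min\{n,m(r-1)\}$. There exist a Lipschitz objective $f$ of multiplicity at most $r$ and a number $\epsilon_0>0$ with the following property. For every list of at most $N$ tilts, there is a parameter $x$ at which each function $\operatorname{pconv}f(x,\cdot)+\langle a_i,\cdot\rangle$ has a minimizer $z_i$ with*
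$$f(x,z_i)\ge f^\star(x)+\epsilon_0.$$
*If $f$ is only required to be continuous, the same holds with $N=m(r-1)$.*

*Proof.* The case $r=1$ is trivial, so let $r\ge2$. After a translation, $U$ contains a closed ball $B(0,4\varrho)$ with $\varrho>0$. On the convex set $Y:=([-\varrho,\varrho]\times B(0,\varrho))^r$, define
$$F(y,u):=\min_{0\le j<r}\big(c_j+\|u-u_j\|\big),\qquad y=(c_j,u_j)_{0\le j<r}.$$
This function is Lipschitz. Its minimum over $u$ is $\min_jc_j$, and all its minimizers are among the $r$ points $u_j$.

Let $s:=\varrho/(C\sqrt m)$. After multiplication by $s$, the configurations in Lemma 4 lie in finitely many $N$-dimensional cubes in $Y$, one for each choice of $e$ and of $N$ free entries. Since $N\le n$, disjoint small cubes in $X$ can be mapped affinely onto them. Extend this map to a Lipschitz map on $X$ coordinatewise, and project onto $Y$. Denote the result by $\phi:X\to Y$, and set $f(x,u):=F(\phi(x),u)$. For the last assertion of the theorem, take instead a continuous surjection $\phi:X\to Y$ given by a space-filling curve.

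Given a list, apply Lemma 4 to its tilts of norm at most one, padded with zeros. Choose $x$ such that $\phi(x)$ is the resulting configuration multiplied by $s$. Now $\langle e,u_j\rangle=js$.

If $\|a_i\|\le1$, then
$$f(x,u)+\langle a_i,u\rangle\ge\min_j\big(c_j+\langle a_i,u_j\rangle\big)\quad\text{for all }u\in U,$$
with equality at two distinct points $u_j$ and $u_l$. Choose $z_i$ on the segment between them such that $\langle e,z_i\rangle\in s(\mathbb Z+\tfrac12)$. By (1), $z_i$ minimizes the tilted minorant. Its distance from each of $u_0,\dots,u_{r-1}$ is at least $s/2$, so $f(x,z_i)\ge f^\star(x)+s/2$.

If $\|a_i\|>1$, the tilted objective strictly decreases in the direction $-a_i$. It therefore has a minimizer $z_i$ on the boundary of $U$, where $f(x,z_i)\ge f^\star(x)+3\varrho$. By (1), this point also minimizes the tilted minorant. Hence $\epsilon_0=s/2$ works in both cases. ∎

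Thus, with one tilt fewer than in Theorem 1, the error cannot be guaranteed to fall below $\epsilon_0$, even when the minorant is learned exactly.

### C. Universal approximation theorem

The PLSE+ network of [2] is a log-sum-exp of affine functions of $u$. Their coefficients are networks in $x$, and the first slope is zero. These networks uniformly approximate every continuous function that is convex in $u$ [2, Theorem 5].

Let $P$ be a PLSE+ network that is strictly convex in $u$, let $\hat u_i(x)$ be the solution of (2), and let $f^{\mathrm{NN}}$ be a feed-forward network. Define
$$\tilde f:=P+\max(0,f^{\mathrm{NN}}),\qquad \hat f(x,u):=\max\Big\{\tilde f(x,u),\ \min_{1\le i\le k}\tilde f(x,\hat u_i(x))\Big\}.\tag{4}$$
Then $P$ is a PCM of $\hat f$, and the candidate with the least value of $\tilde f$ is a global minimizer of $\hat f(x,\cdot)$. The candidates are unique and hence continuous in $x$, so $\hat f$ is continuous.

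**Theorem 6 (Universal approximation).** *If $k\ge k(f)$, then for every $\epsilon>0$ there is an approximator (4) with $k$ tilts such that $\|\hat f-f\|_\infty<\epsilon$.*

*Proof.* Take an $(\epsilon/3)$-isolating list, and decrease its $\xi$ so that $\xi<\epsilon/3$. Choose a PLSE+ network within $\xi/2$ of $\underline f$. Append $m$ terms whose slopes are the coordinate vectors and whose offsets are sufficiently negative. The resulting network $P$ is within $\xi$ of $\underline f$. It is strictly convex in $u$ because its slopes affinely span $\mathbb R^m$.

Choose $f^{\mathrm{NN}}$ within $\epsilon/3$ of $f-P$. Since $f-P\ge-\xi$, it follows that $\|\tilde f-f\|_\infty<2\epsilon/3$. At each $x$, some candidate is $(\epsilon/3)$-optimal, so $\min_i\tilde f(x,\hat u_i(x))<f^\star(x)+\epsilon$. Therefore, $f-2\epsilon/3<\hat f<f+\epsilon$. ∎

### D. Implementation guidelines

The problems in (2) share one network evaluation and can be solved in parallel. The tilts in Theorem 3(a) decrease doubly exponentially, so the proof requires an extremely accurate PCM for this list. Part (b) uses only $r-1$ more tilts, and their relative positions can be drawn at random once for all objectives and tolerances. Part (c) gives the shorter list when there are few parameters.

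## IV. Applications

### A. Case 1: Two competing minimizers

Let $X=U=[-1,1]$ before rescaling, and let $f(x,u)=xu-u^2$. A continuous policy either vanishes at some parameter or has a constant sign. In both cases, it is suboptimal by at least one somewhere, so the selection assumption of [2] fails.

Here $\operatorname{pconv}f(x,u)=xu-1$. For any $\kappa>0$, the tilt $\kappa$ returns a global minimizer when $x\ge0$, and the tilt $-\kappa$ does so when $x\le0$. This agrees with Theorem 1 for $n=m=1$ and $r=2$.

### B. Case 2: Model predictive control

The wing-rock problem in [2] has four parameters and five optimization variables. For a cost of these dimensions that is Lipschitz in the parameter, five tilts suffice, whatever the number of minimizers or the length of the horizon. If there are at most two global minimizers, then $m+1$ tilts suffice, whatever the number of parameters.

### C. Case 3: Testing sets for tropical polynomials

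A tropical polynomial with $r$ monomials is a function $a\mapsto\min_j(c_j+\langle a,u_j\rangle)$ with distinct exponents $u_j\in\mathbb Z_{\ge0}^m$. A *root* is a point at which the minimum is attained at least twice. Let $t(m,r)$ be the least size of a subset of $\mathbb Q^m$ that contains a non-root of every such polynomial with at most $r$ monomials.

**Corollary 7.** *For $r\ge2$,*
$$m(r-1)+1\le t(m,r)\le(m+1)(r-1).$$

*Proof.* Given at most $m(r-1)$ rational points, scale them into the unit ball by a rational factor and apply Lemma 4. Fix a minimizing pair at each point. The corresponding equalities and weak inequalities define a rational polyhedral cone, in which rational points are dense. Hence there is a rational solution with distinct $u_j$. Clearing denominators and adding a common vector to the exponents gives a tropical polynomial with all the points as roots.

The upper bound is Lemma 9 in Appendix A, applied with $\theta=0$ to a rational list. ∎

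The lower bound equals the exact value found in [8] for $m=2$. For general $m$, it reduces the ratio between the two bounds from about two to less than $1+1/m$.

## V. Conclusion

In this study, the number of fixed linear tilts needed to recover a nearly global minimizer from one PCM was determined. It is $\min\{n,m(r-1)\}+1$ for objectives that are Lipschitz in the parameter, and $m(r-1)+1$ for continuous objectives. With this number of convex optimizations, the PCM method extends to objectives whose minimizers jump.

The lower bound applies to tilts that do not depend on the parameter and to guarantees that do not depend on the solver. Nothing is claimed about methods that choose tilts adaptively. The results are theoretical, and training was not examined. The PCM accuracy needed by a shortest list and the exact value of $t(m,r)$ for $m\ge3$ are left for future work.

## Appendix A. Proof of Theorem 3

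For $\alpha_i\in\mathbb R^m$, let $\ell_i(c,v):=c+\langle\alpha_i,v\rangle$. Let $0<\theta\le\eta$. A list with $\|\alpha_i\|\le1/2$ is called *$\theta$-separating* if, for any family of at most $r$ points $p_j=(c_j,v_j)\in[0,1]\times U$, there is an $i$ such that, for all $j$ and $l$,
$$|\ell_i(p_j-p_l)|\le\theta\ \Longrightarrow\ \|v_j-v_l\|\le\eta/4.\tag{A.1}$$

**Lemma 8.** *If $f$ has multiplicity at most $r$ and $(\alpha_i)$ is $\theta$-separating, then $(\kappa\alpha_i)$ is $\epsilon$-isolating for all sufficiently small $\kappa>0$.*

*Proof.* For all small $\kappa\le\min(\epsilon,1)$, every set
$$S_x:=\{u\in U:f(x,u)\le f^\star(x)+\kappa\}$$
is a union of at most $r$ nonempty compact sets $S^j$ of diameter at most $\theta/8$. Otherwise, there would be counterexamples with $\kappa\to0$ and parameters converging to some $x_0$. By continuity, their sublevel sets would eventually lie within $\theta/16$ of $U^\star(x_0)$, which is a contradiction.

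Fix $x$, and let $v_j$ minimize $f(x,\cdot)$ on $S^j$. Put $c_j:=(f(x,v_j)-f^\star(x))/\kappa\in[0,1]$, and choose $i$ as in (A.1). Let
$$g(u):=\frac{f(x,u)-f^\star(x)}{\kappa}+\langle\alpha_i,u\rangle,$$
so that $g(v_j)=\ell_i(p_j)$.

Let $u$ be a $(\theta/2)$-minimizer of $g$. Comparison with a point of $U^\star(x)$ gives $(f(x,u)-f^\star(x))/\kappa\le\theta/2+1/2\le1$. Hence $u\in S^j$ for some $j$, and
$$\min g\le g(v_j)\le g(u)+\theta/16\le\min g+\theta.$$
By (A.1), any two points $v_j$ obtained in this way are within $\eta/4$ of each other. The $(\theta/2)$-minimizers of $g$ therefore form a set of diameter at most $\eta/4+\theta/4\le\eta/2$. Lemma 2 applies with $\tau=\kappa\theta/2$. ∎

The next lemma uses the spanning-tree argument of rigidity theory [11]. A count of degrees of freedom also underlies the upper bound in [8].

**Lemma 9.** *Let $r\ge2$ and $k=(m+1)(r-1)$. For every list $\alpha_1,\dots,\alpha_k$ outside a proper algebraic set, there is a $\Lambda\ge1$ with the following property. For any family of at most $r$ points $p_j\in\mathbb R^{m+1}$ and any $\theta\ge0$, there is an $i$ such that $|\ell_i(p_j-p_l)|\le\theta$ implies $\|p_j-p_l\|\le\Lambda\theta$.*

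*Proof.* Consider a loopless multigraph on at most $r$ vertices with edges $\{j_i,l_i\}$, $i=1,\dots,k$. Choose a minimal vertex set $J$ with $|J|\ge2$ that spans at least $(m+1)(|J|-1)$ edges, and keep exactly that many of its edges. Every nonempty $J'\subset J$ then spans at most $(m+1)(|J'|-1)$ kept edges. By the theorem of Nash-Williams [12], this condition implies that the kept edges split into $m+1$ forests. By counting, these are spanning trees of $J$.

The forms $\ell_i(p_{j_i}-p_{l_i})$ of the kept edges give a square linear system in $(p_j)_{j\in J}$ modulo translation. Its determinant is a polynomial in the $\alpha_i$. This polynomial is nonzero, because the system is injective when $(1,\alpha_i)$ is constant on each tree and the $m+1$ values form a basis.

Exclude the zeros of these finitely many polynomials. There is then a $\Lambda\ge1$, common to all the multigraphs, such that the inequalities $|\ell_i(p_{j_i}-p_{l_i})|\le\theta$ force $\|p_j-p_l\|\le\Lambda\theta$ on $J$. If every $i$ had a pair violating the conclusion, these pairs would form a multigraph contradicting this bound. ∎

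*Proof of Theorem 3.*

**(Step 1: part (a))** Let $\alpha_i=(w_i,\dots,w_i^m)$ and $\theta=w_k^{m+1}$. By Lemma 8, it suffices to verify (A.1). A similar coordinatewise count of scales is used in [9, Appendix A] to order point clouds.

Number the coordinates of the points $p_j$ by $0,\dots,m$. In each of the coordinates $0,\dots,m-1$, sort the values and record the gaps between consecutive ones. There are at most $m(r-1)$ gaps in total. The $k$ intervals $(4w_{i+1},4w_i]$ are disjoint, so one of them contains no gap. Fix its index $i$, and write $w=w_i$.

Let $z=p_j-p_l$ and $t<m$. If $|z_t|\le4w$, then $|z_t|$ is a sum of fewer than $r$ gaps, each at most $4w_{i+1}$. Thus
$$|z_t|\le4w\ \Longrightarrow\ |z_t|\le w^{m+1}\qquad(t<m).$$

Suppose that $\|v_j-v_l\|>\eta/4$. Then some coordinate of $z$ exceeds $4w_1\ge4w$ in absolute value. Let $t$ be the first index with $|z_t|>4w$. All coordinates are at most one in absolute value and $w\le1/4$, so
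$$|\ell_i(z)|=\Big|\sum_{t'=0}^m w^{t'}z_{t'}\Big|>4w^{t+1}-\tfrac43w^{m+1}-\tfrac43w^{t+1}>w^{m+1}\ge\theta.$$
This proves (A.1).

**(Step 2: part (b))** The property in Lemma 9 is preserved when the list is rescaled, with a different $\Lambda$. It may therefore be assumed that $\|\alpha_i\|\le1/2$. The list is then $\theta$-separating with $\theta=\eta/(4\Lambda)$, and Lemma 8 applies.

**(Step 3: part (c), one parameter value)** Call a tilt $a$ *bad at $x$* if the $\tau$-minimizers of $f(x,\cdot)+\langle a,\cdot\rangle$ form a set of diameter greater than $\eta/2$. In that case, two of them, $u$ and $u'$, satisfy $u_t-u'_t>\zeta:=\eta/(2\sqrt m)$ in some coordinate $t$.

Fix the other coordinates of $a$, and let $\psi(b)$ be the tilted minimum as a function of $b=a_t$. This function is concave, and its slopes lie in an interval of length at most one. Let $h:=4\tau/\zeta$. Testing $\psi(b+h)$ with $u'$ and $\psi(b-h)$ with $u$ gives
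$$2\psi(b)-\psi(b+h)-\psi(b-h)\ge h\zeta-2\tau=2\tau.$$

The left side is the convolution of the nonnegative measure $-\psi''$ with a tent function of area $h^2$. Its integral over $\mathbb R$ is therefore at most $h^2$. Hence the inequality holds on a set of length at most $h^2/(2\tau)=8\tau/\zeta^2$. By Fubini's theorem, the bad tilts in $[-1,1]^m$ lie in a set of measure $O(\tau)$, uniformly in $x$.

**(Step 4: part (c), all parameter values)** The remaining argument is a covering argument of the kind used in embedding theorems [13]. Choose $O(\tau^{-n})$ points of $X$ such that every $x$ is within $\tau/(4L)$ of one of them. A $(\tau/2)$-minimizer of a tilted objective at $x$ is a $\tau$-minimizer at that point.

The lists of $n+1$ tilts that are all bad at one of the chosen points lie in a set of measure $O(\tau^{-n}\tau^{n+1})=O(\tau)$. Every other list with the stated norm bound satisfies Lemma 2 with $\tau/2$. Letting $\tau\to0$ shows that the exceptional lists form a null set. ∎

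## Appendix B. Proof of Lemma 4

Let $\operatorname{MV}(Q_1,\dots,Q_N)$ denote the coefficient of $\lambda_1\cdots\lambda_N$ in the volume of $\sum_i\lambda_iQ_i\subset\mathbb R^N$. It is monotone under inclusion. For segments, it equals the absolute determinant of their direction vectors.

The *mixed-cell formula* [14], [15] is also needed. Let $Q_i=\operatorname{conv}\{q_{ij}:0\le j<r\}$. For heights $\omega_{ij}$ outside a finite union of hyperplanes,
$$\operatorname{MV}(Q_1,\dots,Q_N)=\sum\big|\det(q_{ij_i}-q_{il_i})_{i=1}^N\big|.\tag{B.1}$$
The sum runs over those choices of pairs $\{j_i,l_i\}$ for which some $y\in\mathbb R^N$ makes both $j_i$ and $l_i$ minimize $j\mapsto\langle q_{ij},y\rangle+\omega_{ij}$, for every $i$.

*Proof of Lemma 4.* Put $b_i:=(1,a_i)\in\mathbb R^{m+1}$. For a fixed $C$, the conditions of the lemma are closed and the unknowns range over a compact set. It therefore suffices to treat the dense set of lists in which any $m+1$ or fewer of the $b_i$ are linearly independent.

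**(Step 1: a maximal product of volumes)** For $B\subset\{1,\dots,N\}$, let $\operatorname{vol}(B):=\|\bigwedge_{i\in B}b_i\|$, with $\operatorname{vol}(\emptyset)=1$. In any orthonormal basis, this number bounds every $|B|\times|B|$ minor of the rows $(b_i)_{i\in B}$.

Consider the partitions of $\{1,\dots,N\}$ into $r-1$ possibly empty parts of size at most $m$. Choose one, $B_1,\dots,B_{r-1}$, that maximizes
$$V:=\prod_j\operatorname{vol}(B_j)>0.$$

Now consider a partition $B'_1,\dots,B'_{r-1}$ in which one part $B^+$ has size $m+1$ and the others have size at most $m$. Since $N\le m(r-1)$, some part $B^-$ has size at most $m-1$. Take a unit vector $z$ orthogonal to all $b_i$ with $i\in B^-$, and expand $z=\sum_{i\in B^+}\lambda_ib_i$. Cramer's rule gives $|\lambda_i|\le\operatorname{vol}(B^+\setminus\{i\})/\operatorname{vol}(B^+)$. Taking the exterior product with $\bigwedge_{i\in B^-}b_i$ yields
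$$\operatorname{vol}(B^+)\operatorname{vol}(B^-)\le\sum_{i\in B^+}\operatorname{vol}(B^+\setminus\{i\})\operatorname{vol}(B^-\cup\{i\}).$$
Consequently,
$$\prod_j\operatorname{vol}(B'_j)\le(m+1)V.\tag{B.2}$$
The same bound is immediate when no part has size $m+1$.

**(Step 2: the direction and the unknowns)** By compactness, there is a $\beta\in(0,1]$ depending only on $E$ such that, for every unit vector $d$, at most $m-1$ members of $E$ satisfy $|\langle e,d\rangle|<\beta$.

For each nonempty $B_j$, choose a unit vector $(\nu_j^0,\nu_j)\in\mathbb R\times\mathbb R^m$ orthogonal to all $b_i$ with $i\in B_j$. Since $\|a_i\|\le1$, it satisfies $|\nu_j^0|\le\|\nu_j\|$, and hence $\|\nu_j\|\ge1/2$. By the size of $E$, some $e\in E$ satisfies $|\langle e,\nu_j\rangle|\ge\beta/2$ for all these $j$. Use the basis associated with this $e$.

The distance from $(0,e)$ to the span of $(b_i)_{i\in B_j}$ is at least $\beta/2$. Thus
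$$\Big\|(0,e)\wedge\bigwedge_{i\in B_j}b_i\Big\|\ge\frac\beta2\operatorname{vol}(B_j).$$
The left side is the Euclidean norm of the vector of maximal minors that use only free columns, and there are at most $2^m$ such minors. Hence some set $I_j$ of $|B_j|$ free columns gives a minor of absolute value at least $\gamma\operatorname{vol}(B_j)$, where $\gamma:=\beta2^{-m-1}$. For an empty $B_j$, put $I_j=\emptyset$.

For $j\ge1$, set the last entry of $p_j=(c_j,u_j)$ equal to $j$, and set its free entries outside $I_j$ equal to zero. Let $p_0=0$. The remaining entries form an unknown vector $y\in\mathbb R^N$, and
$$c_j+\langle a_i,u_j\rangle=\langle q_{ij},y\rangle+\omega_{ij},\qquad\omega_{ij}:=j\langle e,a_i\rangle.$$
Here $q_{i0}=0$. For $j\ge1$, the vector $q_{ij}$ is the restriction of $b_i$ to $I_j$, placed in the $j$th block.

**(Step 3: ties with a large determinant)** For $i\in B_j$, the polytope $Q_i$ contains the segment $[0,q_{ij}]$. The matrix of these segments is block diagonal, so
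$$\operatorname{MV}(Q_1,\dots,Q_N)\ge\gamma^{r-1}V.$$
The sum in (B.1) has at most $r^{2N}$ terms. For generic heights, one of them therefore satisfies
$$D:=\big|\det(q_{ij_i}-q_{il_i})_{i=1}^N\big|\ge\gamma^{r-1}r^{-2N}V.\tag{B.3}$$

Let generic heights tend to $(\omega_{ij})$, and pass to a subsequence on which the chosen pairs are constant. The corresponding vectors $y$ solve a fixed nonsingular system with convergent right sides, so they converge. In the limit, $j_i$ and $l_i$ still minimize $c_j+\langle a_i,u_j\rangle$ for every $i$. This gives conditions 1 and 3, with at most $N$ nonzero free entries.

**(Step 4: the uniform bound)** Let $H$ be the coefficient matrix of the $N$ equations
$$\langle b_i,p_{j_i}-p_{l_i}\rangle=0$$
in all entries of $p_1,\dots,p_{r-1}$. In each block of columns, the $i$th row of $H$ is $b_i$, $-b_i$, or zero. The columns in $I_1,\dots,I_{r-1}$ form a square matrix with absolute determinant $D$.

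Move the prescribed last entries $1,\dots,r-1$ to the right side. By Cramer's rule, each entry of $y$ has absolute value at most $r^2\mu/D$. Here $\mu$ is the largest absolute minor obtained by replacing one of the chosen columns with the last column of some block.

Such a minor uses at most $m$ columns from each block, except that one block may contribute $m+1$. Its Laplace expansion along the blocks has at most $r^N$ terms. Each term is bounded by $\prod_j\operatorname{vol}(B'_j)$ for a partition covered by (B.2). Hence $\mu\le(m+1)r^NV$. Together with (B.3), this gives
$$\|y\|_\infty\le(m+1)\,r^{3N+2}\gamma^{1-r}.$$
The factor $V$, which is small for nearly degenerate tilts, has cancelled. Condition 2 therefore holds with $C=(m+1)r^{3m(r-1)+2}\gamma^{1-r}$. ∎

## References

[1] B. Amos, "Tutorial on amortized optimization," arXiv:2202.00665.

[2] J. Kim and Y. Kim, "Parameterized convex minorant for objective function approximation in amortized optimization," arXiv:2310.02519, 2023.

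[3] G. Tang and K. Hauser, "Discontinuity-sensitive optimal control learning by mixture of experts," in *Proc. IEEE Int. Conf. Robotics and Automation*, 2019.

[4] E. Sharony et al., "Learning multiple initial solutions to optimization problems," arXiv preprint, 2024.

[5] R. Wang, P. Patrinos, and A. Bemporad, "Parametric nonconvex optimization via convex surrogates," arXiv:2604.05640, 2026.

[6] A. Charnes, "Optimality and degeneracy in linear programming," *Econometrica*, vol. 20, 1952.

[7] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[8] D. Grigoriev and V. V. Podolskii, "Tropical combinatorial Nullstellensatz and sparse polynomials," *Found. Comput. Math.*, vol. 20, 2020.

[9] N. Baris, "The Vassiliev–Karasev lower bound for the Schwarz genus of configuration spaces is sharp," arXiv:2612.29248, 2026.

[10] J. B. Kruskal, "Two convex counterexamples: A discontinuous envelope function and a nondifferentiable nearest-point mapping," *Proc. Amer. Math. Soc.*, vol. 23, 1969.

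[11] W. Whiteley, "The union of matroids and the rigidity of frameworks," *SIAM J. Discrete Math.*, vol. 1, 1988.

[12] C. St. J. A. Nash-Williams, "Decomposition of finite graphs into forests," *J. London Math. Soc.*, vol. 39, 1964.

[13] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[14] U. Betke, "Mixed volumes of polytopes," *Arch. Math.*, vol. 58, 1992.

[15] B. Huber and B. Sturmfels, "A polyhedral method for solving sparse polynomial systems," *Math. Comp.*, vol. 64, 1995.
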